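\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\dt}{\,\mathrm{d}t}
\newcommand{\dtdomega}{\,\mathrm{d}t\,\mathrm{d}\omega}

\begin{document}

\title{\bfseries A Short Proof of the Capacity Formula and the Time-Frequency
Waterfilling Theorem for the Heat Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hammerich's heat channel consists of a Gaussian time-frequency localization filter followed by
additive white Gaussian noise. For input energies growing at most linearly with the time-frequency
product $\alpha\beta$, he determined its capacity up to an error $o(\alpha\beta)$, both in terms of
the Lambert $W$ function and as a waterfilling integral over the time-frequency plane. A short proof
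of both results is given. It rests on a pointwise comparison of the subchannel gains with an
exponential function, and it needs no discrete water level, no limit of Riemann sums, and no
Szeg\H{o} theorem. The same argument shows that, for every $\alpha\beta>1$ and every positive input
energy, the ratio of the capacity to the closed-form expression lies between $e^{-\delta}$ and
$e^{\delta}$, where $\coth\delta=\alpha\beta$. Under the original growth assumption, the error of
the closed form is therefore $O(1)$.
\end{abstract}

\section{Introduction}
Since Fourier it has been known that heat spreads along a wire by convolution with a Gaussian. The
same convolution serves as a model for the broadening of pulses in a dispersive optical fiber. In
either case fine detail is damped more strongly than coarse detail, so that in the presence of noise
only a limited amount of information about the input survives.

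To quantify this for pulses of limited duration, Hammerich \cite{Ham2009}, \cite{Ham2011} combined
the Gaussian convolution with a slight dilation and a Gaussian time window. The result is the linear
time-varying (LTV) filter on $L^2(\mathbb{R})$
\begin{equation}
 (\boldsymbol{P}f)(t)=\frac{\beta\,e^{-t^2/(2\alpha^2)}}{\sqrt{2\pi\cosh\delta}}
 \int_{-\infty}^\infty\exp\left[-\frac{\beta^2}{2}\left(\frac{t}{\cosh\delta}-t'\right)^2\right]
 f(t')\dt',                                                                       \label{filter}
\end{equation}
where $\alpha,\beta>0$, $\alpha\beta>1$, and $\delta=\mathrm{arccoth}(\alpha\beta)$. With white
Gaussian noise added at its output, the filter becomes the \emph{heat channel}. The main result of
\cite{Ham2011} gives the capacity of this channel as $\alpha\beta\to\infty$, for input energy
$O(\alpha\beta)$, in two forms. One is a closed formula \cite[Th.~1]{Ham2011}. The other is a
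waterfilling formula in the time-frequency plane \cite[Th.~2]{Ham2011}, the counterpart of the
frequency-domain formula of Shannon \cite{Shannon} and Gallager \cite{Gallager}.

In \cite{Ham2011}, one first solves the discrete waterfilling problem for the eigenvalues of the
filter. Energy and capacity then become sums depending on an implicitly defined water level, which
varies with $\alpha\beta$ and must be kept bounded. The closed formula follows by passing to Riemann
integrals and eliminating the level. The time-frequency formula follows from a Szeg\H{o} theorem,
whose proof, modeled on Janssen and Zelditch \cite{JZ}, uses Weyl symbols, a trace rule, and
polynomial approximation. The later treatments \cite{Ham2014}, \cite{Ham2015} also go through a
Szeg\H{o} theorem. The second of them covers general filters with Schwartz symbols; see \cite{FS},
\cite{Jung} for other classes of LTV channels.

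In this paper we prove both forms of the result without solving the discrete problem. The gains of
the subchannels, laid out as a staircase, lie within a factor $e^{\pm\delta}$ of the function
$e^{-2x}$. By concavity of the logarithm, the optimal rates inherit this comparison. That gives the
closed formula with an explicit error at every energy, and a change of variables gives the
time-frequency formula. The exponential profile and its two waterfilling integrals already occur in
\cite{Ham2011}, as limits of sums. The simplification lies in comparing the optimization problems
instead of their solutions. Our argument is specific to the filter \eqref{filter}, and the results
of \cite{Ham2011} on rate distortion and detection are not considered here.

\section{The Heat Channel}
We recall the model and its standard reduction to parallel Gaussian channels. Information is
measured in nats; multiplication by $\log_2e$ gives the statements in bits.

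\begin{definition}
The heat channel maps a real input $f\in L^2(\mathbb{R})$ to $\boldsymbol{P}f+n$, where $n$ is white
Gaussian noise of fixed two-sided power spectral density $\theta^2>0$.
\end{definition}

\subsection{Eigenvalues of the Filter}
The spectrum of $\boldsymbol{P}$ is known from Daubechies \cite{Daubechies}; see also
\cite{Ham2004}. It can be read off from Mehler's formula \cite[p.~380]{Szego} for the orthonormal
basis of Hermite functions $\psi_0,\psi_1,\ldots$,
\begin{equation}
 \sum_{k=0}^\infty e^{-(k+\frac12)\delta}\psi_k(u)\psi_k(v)=\frac{1}{\sqrt{2\pi\sinh\delta}}
 \exp\left[-\frac{(u^2+v^2)\cosh\delta-2uv}{2\sinh\delta}\right].                 \label{Mehler}
\end{equation}
Indeed, put $\gamma=\sqrt{\alpha/\beta}$, so that $\alpha^2=\gamma^2\coth\delta$ and
$\beta^2=\gamma^{-2}\coth\delta$. At $(t,t')=(\gamma u,\gamma v)$, the kernel in \eqref{filter}
equals $\gamma^{-1}$ times the right-hand side of \eqref{Mehler}. Hence $\boldsymbol{P}$ is diagonal
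in the orthonormal basis $\gamma^{-1/2}\psi_k(t/\gamma)$, and its squared eigenvalues are
\[
 \lambda_k=e^{-(2k+1)\delta},\quad k=0,1,\ldots.
\]

\subsection{Reduction to Parallel Subchannels}
Expanding input and output in this basis, and dividing the $k$th output coefficient by
$\sqrt{\lambda_k}$, one obtains the subchannels $Y_k=X_k+Z_k$ with independent noises
$Z_k\sim\mathcal{N}(0,\theta^2/\lambda_k)$. As in \cite{Ham2011}, the capacity $C(S)$ at average
input energy $S\ge0$ is the limit, as $K\to\infty$, of the maximal mutual information across the
first $K$ subchannels subject to $\sum_{k<K}\mathbb{E}X_k^2\le S$.

For given energies $S_k=\mathbb{E}X_k^2$, that mutual information is at most
$\frac12\sum_{k<K}\ln(1+\lambda_kS_k/\theta^2)$, with equality for independent centered Gaussian
inputs \cite[Sec.~9.4]{Cover}. Since a nonnegative series is the supremum of its partial sums,
\begin{equation}
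 C(S)=\sup\left\{\frac12\sum_{k=0}^\infty\ln\left(1+\frac{\lambda_kS_k}{\theta^2}\right):\
 S_k\ge0,\ \sum_{k=0}^\infty S_k\le S\right\}.                                    \label{sup}
\end{equation}
Nothing else about the channel will be needed.

\section{Channel Capacity by Comparison of Gains}\label{Section_cap}
We first prove the closed formula and then deduce the time-frequency formula from it. Asymptotic
statements are written in the notation of \cite{Ham2011}.

\begin{definition}
For quantities $A,B$ depending on $\alpha\beta$, we write $A\doteq B$ if $A-B=o(\alpha\beta)$ as
$\alpha\beta\to\infty$.
\end{definition}

\subsection{Capacity in Closed Form}
Let $\varphi(y)=(2y-1)e^{2y}+1$ for $y\ge0$. Since $\varphi(0)=0$ and $\varphi'(y)=4ye^{2y}\ge4y$,
the function $\varphi$ is an increasing bijection of $[0,\infty)$, and
\begin{equation}
 |y^2-w^2|\le\tfrac12|\varphi(y)-\varphi(w)|,\quad y,w\ge0.                       \label{Lip}
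\end{equation}
Its inverse is $w_0(s)=\frac12[1+W_0((s-1)/e)]$, where $W_0$ is the principal branch of the Lambert
$W$ function. Write $z^+=\max\{z,0\}$. For $p_y(x)=(e^{2y}-e^{2x})^+$, direct integration gives
\begin{equation}
 \int_0^\infty p_y\dx=\frac{\varphi(y)}{2},\qquad
 \int_0^\infty\ln(1+e^{-2x}p_y)\dx=\int_0^y2(y-x)\dx=y^2.                         \label{integrals}
\end{equation}

\begin{theorem}\label{closed}
Put
\[
 C_0(S)=\frac{\alpha\beta}{2}\left[w_0\left(\frac{S}{(\alpha\beta/2)\theta^2}\right)\right]^2.
\]
For all $\alpha\beta>1$ and $S\ge0$, the capacity of the heat channel satisfies
\begin{equation}
 e^{-\delta}C_0(S)\le C(S)\le e^{\delta}C_0(S).                                   \label{main}
\end{equation}
If $S=O(\alpha\beta)$ as $\alpha\beta\to\infty$, then $C(S)=C_0(S)+O(1)$, and in particular
$C(S)\doteq C_0(S)$.
\end{theorem}

\begin{proof}[Proof:]
Let $s=2S/(\alpha\beta\theta^2)$, $w=w_0(s)$, and $\kappa=\alpha\beta\delta=\delta\coth\delta$. Call
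a measurable function $p\ge0$ on $[0,\infty)$ admissible if $\int_0^\infty p\dx\le s/2$. For a gain
function $g\ge0$, put
\[
 V(g)=\sup_{p\ \mathrm{admissible}}\int_0^\infty\ln(1+gp)\dx.
\]

\emph{1) Exponential gain.} By \eqref{integrals}, $\int_0^\infty p_w\dx=s/2$. Every admissible $p$
satisfies the usual tangent inequality of waterfilling,
\[
 \ln(1+e^{-2x}p)-\ln(1+e^{-2x}p_w)\le\frac{p-p_w}{e^{2x}+p_w}\le e^{-2w}(p-p_w);
\]
the last step is an equality for $x\le w$, and for $x>w$ it holds because $p_w=0$. The right-hand
side has integral at most zero. Thus $p_w$ is optimal, and $V(e^{-2x})=w^2$ by \eqref{integrals}.

\emph{2) Staircase gain.} Let $\ell(x)=\lambda_k$ on $I_k=[k\delta,(k+1)\delta)$. An admissible $p$
defines energies $S_k=\alpha\beta\theta^2\int_{I_k}p\dx$ with $\sum_kS_k\le S$, and Jensen's
inequality gives
\[
 \int_{I_k}\ln(1+\kappa\ell p)\dx\le\delta\ln\left(1+\frac{\lambda_kS_k}{\theta^2}\right).
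\]
Equality holds if $p$ is constant on each $I_k$, and every sequence $(S_k)$ in \eqref{sup} arises
from such a $p$. Hence $V(\kappa\ell)=2\delta C(S)$.

\emph{3) Comparison.} On $I_k$ we have $|2x-(2k+1)\delta|\le\delta$, so that
\[
 \kappa e^{-\delta}\,e^{-2x}\le\kappa\ell(x)\le\kappa e^{\delta}\,e^{-2x}.
\]
From $\tanh\delta\le\delta\le\sinh\delta$ we get $1\le\kappa\le\cosh\delta$, whence
$\kappa e^{-\delta}\le1\le\kappa e^{\delta}$. For $z\ge0$, concavity shows that $\ln(1+cz)$ is at
least $c\ln(1+z)$ if $0\le c\le1$, and at most $c\ln(1+z)$ if $c\ge1$. Therefore
\[
 \kappa e^{-\delta}\,V(e^{-2x})\le V(\kappa\ell)\le\kappa e^{\delta}\,V(e^{-2x}).
\]
Inserting the two values of $V$ and dividing by $2\delta$ yields \eqref{main}.

Finally, \eqref{Lip} with $y=0$ gives $w^2\le s/2$, that is, $C_0(S)\le S/(2\theta^2)$. So
\eqref{main} implies
\begin{equation}
 |C(S)-C_0(S)|\le\frac{(e^\delta-1)S}{2\theta^2},                                 \label{additive}
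\end{equation}
which is $O(1)$ for $S=O(\alpha\beta)$ because $\delta\sim1/(\alpha\beta)$.
\end{proof}

The following two remarks on the accuracy of the formula are not used later.

\begin{remark}
The factor $e^{-\delta}$ in \eqref{main} is best possible. As $S\to0$ with $\alpha\beta$ fixed,
\eqref{sup} gives $C(S)\sim\lambda_0S/(2\theta^2)$, whereas $\varphi(y)\sim2y^2$ gives
$C_0(S)\sim S/(2\theta^2)$. At higher energies the approximation can be much better. In the
fiber-optic example of \cite[Sec.~3.2]{Ham2011}, where $\alpha\beta=10$ and $e^{-\delta}\approx0.90$,
the reported values of $C$ and $C_0$ are 64.59 and 64.75 bits.
\end{remark}

\begin{remark}
By \eqref{main}, $C(S)-C_0(S)=O(w_0(s)^2)$ as $\alpha\beta\to\infty$, uniformly in $S$. Since
$\varphi(y)\ge e^{2y}$ for $y\ge1$, we have $w_0(s)\le1+\frac12\ln(1+s)$. Hence $C(S)\doteq C_0(S)$
holds under the weaker assumption $\ln(1+S/\theta^2)=o(\sqrt{\alpha\beta})$.
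\end{remark}

\subsection{Waterfilling in the Time-Frequency Plane}
Following \cite{Ham2011}, consider the noise profile
\[
 N(t,\omega)=\frac{\theta^2\cosh\delta}{2\pi}
 \exp\left(\frac{t^2}{\alpha^2}+\frac{\omega^2}{\beta^2}\right).
\]
Filling it to a level $\nu\in\mathbb{R}$ defines an energy and a rate,
\[
 S_\nu=\iint_{\mathbb{R}^2}(\nu-N)^+\dtdomega,\qquad
 \mathcal{C}_\nu=\frac{1}{2\pi}\iint_{\mathbb{R}^2}
 \frac12\ln\left(1+\frac{(\nu-N)^+}{N}\right)\dtdomega.
\]
Hammerich noted in \cite[Sec.~2]{Ham2012} that evaluating these integrals leads from his
waterfilling theorem back to the closed formula. We use the same evaluation in the opposite
direction.

\begin{theorem}\label{water}
For all $\alpha\beta>1$ and $S\ge0$ there is a level $\nu$ with $S_\nu=S$. For an arbitrary level
$\nu$,
\begin{equation}
 |C(S)-\mathcal{C}_\nu|\le\frac{|S_\nu-S|+2(e^\delta-1)S}{2\theta^2}.             \label{waterbound}
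\end{equation}
In particular, if $S=O(\alpha\beta)$ as $\alpha\beta\to\infty$, then $C(S)\doteq\mathcal{C}_\nu$ for
every choice of $\nu=\nu(\alpha\beta)$ with $S\doteq S_\nu$.
\end{theorem}

\begin{proof}[Proof:]
Put $x=\frac12(t^2/\alpha^2+\omega^2/\beta^2)$, so that $N=N(0,0)e^{2x}$. The ellipse $\{x\le r\}$
has area $2\pi\alpha\beta r$. Hence, for integrable $H$,
\begin{equation}
 \frac{1}{2\pi}\iint_{\mathbb{R}^2}H(x(t,\omega))\dtdomega=\alpha\beta\int_0^\infty H(x)\dx.
                                                                                  \label{polar}
\end{equation}
All levels $\nu\le N(0,0)$ give $S_\nu=\mathcal{C}_\nu=0$, so we may assume $\nu=N(0,0)e^{2y}$ with
$y\ge0$. Then $(\nu-N)^+=N(0,0)p_y(x)$, and \eqref{integrals} and \eqref{polar} give
\[
 S_\nu=\frac{\alpha\beta}{2}\theta^2(\cosh\delta)\varphi(y),\qquad
 \mathcal{C}_\nu=\frac{\alpha\beta}{2}y^2.
\]
Thus $S_\nu$ takes every nonnegative value. By \eqref{Lip}, with $w$ as in the preceding proof,
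\[
 |\mathcal{C}_\nu-C_0(S)|\le\frac{|S_\nu-S\cosh\delta|}{2\theta^2\cosh\delta}
 \le\frac{|S_\nu-S|+(e^\delta-1)S}{2\theta^2}.
\]
Adding \eqref{additive} proves \eqref{waterbound}. If $S=O(\alpha\beta)$ and $S\doteq S_\nu$, the
right-hand side of \eqref{waterbound} is $o(\alpha\beta)$.
\end{proof}

The final assertions of Ths.~\ref{closed} and \ref{water} contain Ths.~1 and 2 of \cite{Ham2011},
respectively.

\section*{Appendix}
\appendix
\section{The Szeg\H{o} Theorem by Dominated Convergence}
Section~\ref{Section_cap} makes no use of the Szeg\H{o} theorem \cite[Th.~7]{Ham2011}. We record
that it, too, follows quickly from the staircase $\ell$. The Weyl symbol in its statement is the
explicit function
\[
 \sigma(t,\omega)=\frac{1}{\cosh\delta}
 \exp\left(-\frac{t^2}{\alpha^2}-\frac{\omega^2}{\beta^2}\right).
\]

\begin{theorem}
Let $F$ be a continuous real function on $[0,\Delta]$, $0<\Delta<\infty$, such that $F(z)/z$ has a
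finite limit as $z\to0+$. Let $a$ and $b$ be real functions of $\alpha\beta$, with $a$ bounded and
$0\le b\le\Delta$. Then
\[
 \sum_{k=0}^\infty aF(b\lambda_k)\doteq
 \frac{1}{2\pi}\iint_{\mathbb{R}^2}aF(b\sigma(t,\omega))\dtdomega.
\]
\end{theorem}

\begin{proof}[Proof:]
Divide both sides by $\alpha\beta$. By the definition of $\ell$ and by \eqref{polar}, they become
\[
 \frac{a}{\kappa}\int_0^\infty F(b\ell(x))\dx\qquad\mbox{and}\qquad
 a\int_0^\infty F\left(\frac{be^{-2x}}{\cosh\delta}\right)\dx.
\]
The hypothesis gives $|F(z)|\le Mz$ for some $M$, so for $\delta\le1$ both integrands are bounded in
absolute value by $M\Delta e^{1-2x}$. As $\delta\to0$, both $\ell(x)$ and $e^{-2x}/\cosh\delta$ tend
to $e^{-2x}$. Since $F$ is uniformly continuous and $b$ is bounded, the difference of the integrands
tends to zero pointwise. By dominated convergence, so does the difference of the integrals. The
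integrals and $a$ are bounded, and $\kappa\to1$, so the theorem follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ham2009} E.~Hammerich, ``On the heat channel and its capacity,'' in \emph{Proc. IEEE Int.
Symp. Information Theory}, Seoul, Korea, 2009, pp.~1809--1813.

\bibitem{Ham2011} E.~Hammerich, ``On the capacity of the heat channel, waterfilling in the
time-frequency plane, and a C-NODE relationship,'' arXiv:1101.0287.

\bibitem{Shannon} C.~E.~Shannon, ``Communication in the presence of noise,'' \emph{Proc. IRE},
vol.~37, pp.~10--21, 1949.

\bibitem{Gallager} R.~G.~Gallager, \emph{Information Theory and Reliable Communication}. New York:
Wiley, 1968.

\bibitem{JZ} A.~J.~E.~M.~Janssen and S.~Zelditch, ``Szeg\H{o} limit theorems for the harmonic
oscillator,'' \emph{Trans. Amer. Math. Soc.}, vol.~280, pp.~563--587, 1983.

\bibitem{Ham2014} E.~Hammerich, ``Waterfilling theorems in the time-frequency plane for the heat
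channel and a related source,'' arXiv:1404.0660, 2014.

\bibitem{Ham2015} E.~Hammerich, ``Waterfilling theorems for linear time-varying channels and related
nonstationary sources,'' arXiv:1509.05668, 2015.

\bibitem{FS} B.~Farrell and T.~Strohmer, ``Eigenvalue estimates and mutual information for the
linear time-varying channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~5710--5718, 2011.

\bibitem{Jung} P.~Jung, ``On the Szeg\H{o}-asymptotics for doubly-dispersive Gaussian channels,''
arXiv:1102.5253, 2011.

\bibitem{Daubechies} I.~Daubechies, ``Time-frequency localization operators: A geometric phase space
approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, pp.~605--612, 1988.

\bibitem{Ham2004} E.~Hammerich, ``A sampling theorem for time-frequency localized signals,''
\emph{Sampl. Theory Signal Image Process.}, vol.~3, pp.~45--81, 2004.

\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed. Providence, RI: Amer. Math.
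Soc., 1975.

\bibitem{Cover} T.~M.~Cover and J.~A.~Thomas, \emph{Elements of Information Theory}, 2nd ed.
Hoboken, NJ: Wiley, 2006.

\bibitem{Ham2012} E.~Hammerich, ``Correction to `A note on Gallager's capacity theorem for waveform
channels','' arXiv:1207.4707, 2012.
\end{thebibliography}

\end{document}
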